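\documentclass[aps,pra,twocolumn,nofootinbib,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\we}{\omega_{\rm eff}}

\begin{document}

\title{Constant-rate monitoring of a quantum oscillator:\texorpdfstring{\\}{ } a principal-axis proof of the purification limits}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider a thermally damped quantum oscillator in a Gaussian state, monitored by two detectors whose quadratures rotate at a constant rate in an isotropic measurement frame. Sabbagh, Movilla Miangolarra, Jordan, and Georgiou found its steady-state purity and relaxation rate in closed form. They proved that neither decreases with the relative rotation speed, provided that the stronger detector is at least as efficient as the weaker one and the effective efficiency exceeds the squared thermal purity. We give a shorter proof of this theorem. Both principal variances are obtained from one scalar quadratic, which depends on the rotation only through the tilt of the covariance ellipse. The formulas, the limiting values, and the monotonicity follow with little computation. We also shorten the proof that, without a bath, two detectors of unequal efficiency confine the purity in finite time. Finally, under the assumptions of the theorem and for a thermal initial state, we show that no angle protocol exceeds the purity of the rotationally averaged measurement at any time.
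\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Continuous observation can keep a quantum system far purer than its environment would leave it, since the record tells the observer which fluctuations have occurred~\cite{wiseman,steck}. How much is gained depends on what is observed, and when. For finite-dimensional systems, changing the measured observable in time can speed up purification~\cite{jacobs,combes}, although the best choice varies with the objective~\cite{ralph}.

For an oscillator in a Gaussian state the question is deterministic. The conditional covariance solves a Riccati equation~\cite{doherty,genoni}, and its determinant gives the purity~\cite{paris}. Steady states for fixed detectors have been computed for position monitoring~\cite{tan,meng} and for joint monitoring of position and momentum~\cite{karmakar,cdc}. Recently, Sabbagh, Movilla Miangolarra, Jordan, and Georgiou~\cite{source} took the orientation of the detectors as a control. In their model the oscillator $\hat H=\hbar\omega(\hat X^2+\hat P^2)/2$ is monitored along
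\begin{align}
\begin{bmatrix}\hat X_{\theta_t}\\ \hat P_{\theta_t}\end{bmatrix}
=U_{\theta_t}^\top
\begin{bmatrix}\hat X\\ \hat P\end{bmatrix},
\quad
U_\theta:=\diag(e^s,e^{-s})\,e^{-\theta J},
\end{align}
with strengths $k_1,k_2$ and efficiencies $\eta_1,\eta_2\in[0,1]$. Here $J=\left[\begin{smallmatrix}0&-1\\1&\phantom{-}0\end{smallmatrix}\right]$, and $s=0$ is the isotropic frame.

The main theorem of that work, given in its Sec.~III\,B, concerns $s=0$ and $\theta_t=\Omega t+\theta_0$. It expresses the sustained purity and the relaxation rate in closed form and identifies their limits. Under assumptions \eqref{eq:order} and \eqref{eq:quality} below, it shows that both are monotone in $|\omega-\Omega|$. The original proof is the only one we know of. It obtains the rate from a $4\times4$ Hamiltonian matrix and the purity from a separate equation for the inverse covariance. It then eliminates the frequency between the two results and differentiates the resulting rational function. The sign of the derivative is settled by a factorization and a chain of parameter estimates.

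We avoid these steps by using the tilt of the covariance ellipse as the independent variable. Given the tilt, the two principal variances decouple and the frequency is explicit. Section~\ref{sec:model} fixes the model and treats the confinement result of Ref.~\cite{source}. Section~\ref{sec:constant} then has three parts.

\textit{i) Principal axes (Sec.~\ref{sec:axes}).}
We write the steady state in terms of the positive root of a scalar quadratic.

\textit{ii) Purity and relaxation rate (Sec.~\ref{sec:theorem}).}
We deduce the theorem. Monotonicity of the rate comes from the concavity of a square root, and that of the purity from a comparison of two fractions.

\textit{iii) Other protocols (Sec.~\ref{sec:fast}).}
Under the same assumptions, we recover the optimal high-frequency vibrational protocol and bound the purity of every protocol started from the thermal state. This bound was left unproved in Ref.~\cite{source} and is not needed for the theorem.

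Several ingredients have precedents. Oshman and Bar-Itzhack wrote the Riccati equation in terms of eigenvalues and eigenvectors~\cite{oshman}. Szorkovszky \emph{et al.}\ found the conditional variances of a parametrically driven oscillator by passing to principal axes and solving for the angle~\cite{szorkovszky}. Completing the square, which we use for one determinant, is classical and was applied to the bath-free model in Ref.~\cite{cdc}. The coefficients of our quadratic are those of the mixed detector pairs that Ref.~\cite{source} introduces for vibrational protocols. Our observation is that a rotating pair has exactly the principal variances of such a mixed pair at zero relative rotation. All proofs are in the Appendix.

\section{Conditional Gaussian dynamics}\label{sec:model}

\subsection{Covariance and purity}

Let $\kappa\ge0$ be the decay rate and $\bar n$ the occupation of the bath. Put $\sigma_{\rm th}:=\bar n+1/2$ and
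\begin{align}
R:=\diag(\eta_1k_1,\eta_2k_2),\quad K:=\diag(k_1,k_2)/4.
\end{align}
The model of Ref.~\cite{source} for the conditional covariance $\Sigma_t>0$ is
\begin{align}
\dot\Sigma_t={}&\omega[\Sigma_t,J]+2\kappa(\sigma_{\rm th}I-\Sigma_t)\nonumber\\
&+JU_{\theta_t}KU_{\theta_t}^\top J^\top
-\Sigma_tU_{\theta_t}RU_{\theta_t}^\top\Sigma_t,
\label{eq:RDE}
\end{align}
and the purity is $p_t=1/(2\sqrt{\det\Sigma_t})\le1$.

Without a bath, the efficiencies alone locate the long-time purity. The next statement is Proposition~1 of Ref.~\cite{source}, with an explicit time. Appendix~\ref{app:trap} derives it from the arithmetic--geometric mean inequality, which replaces the original estimate on the smallest eigenvalue of $\Sigma_t$.

\begin{proposition}\label{prop:trap}
Let $\kappa=0$ and $k_1,k_2>0$, with $s$ arbitrary. If $\eta_1\ne\eta_2$, let $\mathcal I$ be the closed interval with endpoints $\sqrt{\eta_1}$ and $\sqrt{\eta_2}$. Otherwise, let $\mathcal I$ be any closed interval with $\sqrt{\eta_1}$ in its interior. Then
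\begin{align}\label{eq:tstar}
t_*:=\int_{[0,1]\setminus\mathcal I}
\frac{2\,\dd p}{\sqrt{k_1k_2(\eta_1-p^2)(\eta_2-p^2)}}
\end{align}
is finite, and $p_t\in\mathcal I$ for all $t\ge t_*$, for every measurable protocol and every Gaussian initial state.
\end{proposition}

\subsection{Effective parameters and assumptions}

In the rest of the main text, $s=0$ and $k_j,\eta_j>0$. As in Ref.~\cite{source}, a single detector is understood as the limit $k_2\to0$, in which weak monotonicity persists. We keep the notation of that paper,
\begin{align}
k_{\rm eff}&:=\frac{k_1+k_2}{2},&
\eta_{\rm eff}&:=\frac{\eta_1k_1+\eta_2k_2}{k_1+k_2},\nonumber\\
\eta_{\rm th}&:=\frac{1}{4\sigma_{\rm th}^2},&
q&:=\frac{\eta_{\rm eff}}{\eta_{\rm th}},
\end{align}
and $\nu:=k_{\rm eff}\sqrt{\eta_{\rm th}}/(2\kappa)$ when $\kappa>0$. Its two assumptions, which we invoke only where stated, are
\begin{gather}
(k_1-k_2)(\eta_1-\eta_2)\ge0,\label{eq:order}\\
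q>1.\label{eq:quality}
\end{gather}

\section{Constant-rate protocols}\label{sec:constant}

Let $\theta_t=\Omega t+\theta_0$ and $\we:=\omega-\Omega$. The covariance seen by the detectors, $U_{\theta_t}^\top\Sigma_tU_{\theta_t}$, obeys an autonomous equation whose stationary points solve
\begin{align}\label{eq:ARE}
\we[\Sigma,J]-2\kappa\Sigma+Q-\Sigma R\Sigma=0,
\end{align}
where $Q:=JKJ^\top+2\kappa\sigma_{\rm th}I$. We take from Riccati theory~\cite{anderson} the same facts as Ref.~\cite{source}. For $R,Q>0$, Eq.~\eqref{eq:ARE} has exactly one solution $\Sigma>0$, this solution attracts all positive-definite initial conditions, and the eigenvalues $\lambda_1,\lambda_2$ of
\begin{align}
\Gamma:=\kappa I+\we J+\Sigma R
\end{align}
have positive real parts. The quantities of interest are
\begin{align}
p_\infty:=\frac{1}{2\sqrt{\det\Sigma}},
\qquad
r:=2\min_j\Re\lambda_j .
\end{align}

\subsection{Solution in the principal axes}\label{sec:axes}

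With $Z:=\diag(1,-1)$, write $R=aI+bZ$ and $Q=cI-hZ$, so that
\begin{align}
a&=\eta_{\rm eff}k_{\rm eff},& b&=(\eta_1k_1-\eta_2k_2)/2,\nonumber\\
c&=k_{\rm eff}/4+2\kappa\sigma_{\rm th},& h&=(k_1-k_2)/8.
\end{align}
For $x\in[-1,1]$, let $\sigma(x)$ be the positive root of
\begin{align}\label{eq:quad}
(a+bx)\sigma^2+2\kappa\sigma=c-hx.
\end{align}
This is the stationary variance of one quadrature with information rate $a+bx$ and diffusion $c-hx$. By the quadratic formula,
\begin{align}
g(x)&:=\kappa+(a+bx)\sigma(x)\nonumber\\
&\phantom{:}=\sqrt{\kappa^2+(a+bx)(c-hx)},\label{eq:g}\\
\sigma(x)&\phantom{:}=\frac{c-hx}{\kappa+g(x)}.\label{eq:sigma}
\end{align}
We abbreviate $\sigma_\pm:=\sigma(\pm x)$ and $g_\pm:=g(\pm x)$, and define the smooth, positive, even functions
\begin{align}
\tau(x):=g_++g_-,\qquad d(x):=\sigma_+\sigma_- .
\end{align}
They describe the steady state at every frequency, as we verify in Appendix~\ref{app:axes}.

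\begin{proposition}\label{prop:axes}
Let $a>|b|$, $c>|h|$, and $\kappa\ge0$. Every real $\we$ can be written as
\begin{align}\label{eq:tilt}
2\we=\tau(x)\tan\phi,\quad x=\cos\phi,\quad |\phi|<\pi/2.
\end{align}
The solution $\Sigma>0$ of \eqref{eq:ARE} then has eigenvalues $\sigma_\pm$, and
\begin{align}
\det\Sigma=d(x),\qquad \tr\Gamma=\tau(x).
\end{align}
\end{proposition}

Physically, the rotation drags the ellipse through an angle $|\phi|/2$ away from the detector axes. At $\we=0$ each principal axis is watched by one detector. As the tilt approaches $45^\circ$, the two axes share both detectors equally.

\subsection{Purity and relaxation rate}\label{sec:theorem}

Following Ref.~\cite{source}, define $G:=\sqrt{\kappa^2I+RQ}$ and
\begin{align}
S:={}&2\kappa^2+\tr(RQ)-2\we^2,\\
P:={}&(\kappa^2+\we^2)^2+\kappa^2\tr(RQ)\nonumber\\
&+\we^2\tr(RJQJ^\top)+\det(RQ).
\end{align}

\begin{theorem}[Sabbagh \emph{et al.}~\cite{source}]\label{thm:main}
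Let $s=0$, $\kappa\ge0$, and $k_j,\eta_j>0$.

(a) The trace $\tau$ of $\Gamma$ equals $\sqrt{S+2\sqrt P}$, and
\begin{align}
r&=\tau-\sqrt{\max(S-2\sqrt P,0)},\label{eq:r}\\
p_\infty^2&=\frac{4\we^2\alpha+\tau^2\beta}{4\we^2\zeta+\tau^2\delta},\label{eq:p}
\end{align}
where
\begin{align*}
\alpha&:=\tau^2+2\kappa\tau-\tfrac12\tr R\,\tr Q,&\zeta&:=2(\tr Q)^2,\\
\beta&:=\tau^2+2\kappa\tau-\tr(RQ),&\delta&:=8\det Q.
\end{align*}

(b) At $\we=0$,
\begin{align}
r&=\tr G-\sqrt{(\tr G)^2-4\det G},\nonumber\\
p_\infty^2&=\det(\kappa I+G)/(4\det Q).\label{eq:zero}
\end{align}
As $|\we|\to\infty$, $r$ and $p_\infty$ converge with error $O(\we^{-2})$ to
\begin{align}
r_{\rm fr}&=2\kappa\sqrt{1+q\nu(\nu+2)},\nonumber\\
p_{\rm fr}&=\frac{1+\sqrt{1+q\nu(\nu+2)}}{\nu+2}\sqrt{\eta_{\rm th}}.\label{eq:fast}
\end{align}
For $\kappa=0$ these limits are $r_{\rm fr}=k_{\rm eff}\sqrt{\eta_{\rm eff}}$ and $p_{\rm fr}=\sqrt{\eta_{\rm eff}}$.

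(c) For identical detectors, $r$ and $p_\infty$ do not depend on $\we$. For nonidentical detectors satisfying \eqref{eq:order}, $r$ is strictly increasing in $|\we|$. If \eqref{eq:quality} also holds, so is $p_\infty$, unless $\kappa=0$ and $\eta_1=\eta_2$, in which case $p_\infty\equiv\sqrt{\eta_1}$.
\end{theorem}

Parts (a) and (b) are proved in Appendix~\ref{app:forms} and part (c) in Appendix~\ref{app:monotone}. In terms of Proposition~\ref{prop:axes}, part (b) is evaluation at $x=1$ and $x=0$. Part (c) amounts to showing that $\tau(x)$ falls and $d(x)$ rises on $[0,1]$.

The exception in (c) is not listed in Appendix~4 of Ref.~\cite{source}, which asserts strict increase for every nonidentical pair. It cannot be removed, since Proposition~\ref{prop:trap} forces $p_\infty=\sqrt{\eta_1}$ in that case (see also Ref.~\cite{cdc}).

\subsection{The fast-rate limit as a bound}\label{sec:fast}

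Assume \eqref{eq:order} and \eqref{eq:quality}. Averaging over a rapid vibration $\theta_t=A\sin(\Omega t)+\theta_0$ multiplies $b$ and $h$ by the Bessel factor $J_0(2A)\in[-1,1]$, up to a fixed rotation. By Proposition~\ref{prop:axes}, the averaged steady state has determinant $d(J_0(2A)\cos\phi)$ for some $\phi$. This is at least $d(0)$, with equality when $J_0(2A)=0$. We recover the result of Ref.~\cite{source} that the best high-frequency vibration sustains exactly $p_{\rm fr}$.

For general protocols, the natural benchmark is the rotationally averaged measurement, obtained by setting $b=h=0$. It takes the thermal state to $\bar\sigma_tI$, where
\begin{align}\label{eq:avg}
\dot{\bar\sigma}_t=c-2\kappa\bar\sigma_t-a\bar\sigma_t^2,
\qquad \bar\sigma_0=\sigma_{\rm th}.
\end{align}
Reference~\cite{source} shows that this trajectory satisfies the Pontryagin conditions for minimizing $\int_0^T\ln\det\Sigma_t\,\dd t$ over relaxed controls, and notes that global optimality does not follow. Appendix~\ref{app:global} proves a bound at each time.

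\begin{proposition}\label{prop:global}
Let $s=0$, $k_j,\eta_j>0$, and $\Sigma_0=\sigma_{\rm th}I$, and assume \eqref{eq:order} and \eqref{eq:quality}. Then every measurable protocol satisfies
\begin{align}
p_t\le\frac{1}{2\bar\sigma_t}\qquad\text{for all }t\ge0.
\end{align}
\end{proposition}

By first-order averaging~\cite{sanders}, the constant-rate trajectories converge to $\bar\sigma_tI$ uniformly on $[0,T]$ as $|\Omega|\to\infty$. The bound is therefore sharp, and the infimum of the cost above is $2\int_0^T\ln\bar\sigma_t\,\dd t$.

\section{Conclusions}\label{sec:conclusions}

In an isotropic frame, rotating the detectors at a constant rate gives the same steady principal variances as partially mixing them. The degree of mixing is set by $\tan\phi=2\we/\tau$, so the fast-rate regime is $2|\we|\gg\tau$. This correspondence reduces the constant-rate theorem of Ref.~\cite{source} to properties of the quadratic \eqref{eq:quad}.

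Proposition~\ref{prop:axes} and the formulas \eqref{eq:r} and \eqref{eq:p} hold for any positive diagonal $R$ and $Q$, and so also cover the fully averaged dynamics at $s\ne0$. Our monotonicity and optimality arguments do use $s=0$. Finding a sharp bound over all protocols in an anisotropic frame remains a natural next problem.

\appendix*
\section{Proofs}

We use the $2\times2$ identities
\begin{gather*}
\adj A=(\tr A)I-A=JA^\top J^\top,\\
\det(A+B)=\det A+\det B+\tr(A\adj B).
\end{gather*}
Appendices~\ref{app:axes}--\ref{app:monotone} contain the whole proof of Theorem~\ref{thm:main}.

\subsection{Proposition~\ref{prop:trap}}\label{app:trap}

Put $N:=U_{\theta_t}^\top\Sigma_tU_{\theta_t}$. Since $\dot p_t=-\frac12p_t\tr(\Sigma_t^{-1}\dot\Sigma_t)$ and $\Sigma_t^{-1}=4p_t^2J\Sigma_tJ^\top$, Eq.~\eqref{eq:RDE} gives, for almost every $t$,
\begin{align*}
\dot p_t=\frac{p_t}{2}\sum_{j=1}^2k_j(\eta_j-p_t^2)N_{jj}.
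\end{align*}
When $p_t\notin\mathcal I$, both terms push $p_t$ toward $\mathcal I$, so $p_t$ cannot leave $\mathcal I$ after entering it. Also $N_{11}N_{22}\ge\det N=1/(4p_t^2)$. Outside $\mathcal I$, the arithmetic--geometric mean inequality therefore gives
\begin{align*}
|\dot p_t|\ge\tfrac12\sqrt{k_1k_2(\eta_1-p_t^2)(\eta_2-p_t^2)}.
\end{align*}
Separating variables bounds the entry time by \eqref{eq:tstar}. That integral is finite, because its only possible singularities are inverse square roots at the endpoints of $\mathcal I$.
\hfill$\blacksquare$

\subsection{Proposition~\ref{prop:axes}}\label{app:axes}

The function $\tau(\cos\phi)\tan\phi$ is continuous and tends to $\pm\infty$ as $\phi\to\pm\pi/2$, so \eqref{eq:tilt} has a solution. Conjugating \eqref{eq:ARE} by the rotation $e^{\phi J/2}$ leaves $J$ unchanged and replaces $Z$ by
\begin{align*}
\begin{bmatrix}\cos\phi&\phantom{-}\sin\phi\\ \sin\phi&-\cos\phi\end{bmatrix}.
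\end{align*}
We check that $\diag(\sigma_+,\sigma_-)$ solves the rotated equation. The diagonal entries are \eqref{eq:quad} at $\pm x$. The off-diagonal entry requires
\begin{align}\label{eq:off}
\we(\sigma_--\sigma_+)=(h+bd)\sin\phi.
\end{align}
By \eqref{eq:g},
\begin{align}\label{eq:tausum}
\tau=2\kappa+(a+bx)\sigma_++(a-bx)\sigma_-.
\end{align}
Multiplying by $\sigma_\pm$ and using \eqref{eq:quad} gives $\tau\sigma_\pm=c+ad\mp x(h+bd)$. Hence $\tau(\sigma_--\sigma_+)=2(h+bd)\cos\phi$, and \eqref{eq:off} follows from \eqref{eq:tilt}. By uniqueness we have found $\Sigma$. The right side of \eqref{eq:tausum} is $2\kappa+\tr(\Sigma R)=\tr\Gamma$.
\hfill$\blacksquare$

\subsection{Closed forms and limiting values}\label{app:forms}

\emph{Purity.}
By \eqref{eq:g}, $g_+^2+g_-^2=2\kappa^2+2(ac-bhx^2)$. With \eqref{eq:sigma}, this gives
\begin{align*}
p_\infty^2&=\frac{(\kappa+g_+)(\kappa+g_-)}{4(c^2-h^2x^2)}\\
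&=\frac{\tau^2+2\kappa\tau-2(ac-bhx^2)}{8(c^2-h^2x^2)}.
\end{align*}
Since $\tr R=2a$, $\tr Q=2c$, and $\tr(RQ)=2(ac-bh)$, the last numerator is $\alpha\sin^2\phi+\beta\cos^2\phi$ and the denominator is $\zeta\sin^2\phi+\delta\cos^2\phi$. Substituting $\tan\phi=2\we/\tau$ gives \eqref{eq:p}.

\emph{Rate.}
With $M:=\kappa I+\we J$, we have $\Gamma=M+\Sigma R$, and \eqref{eq:ARE} reads $Q=M\Sigma+\Sigma M^\top+\Sigma R\Sigma$. Therefore
\begin{gather*}
\tr(\Gamma^2)=\tr(M^2)+\tr(QR)=S,\\
\Gamma R^{-1}\Gamma^\top=Q+MR^{-1}M^\top.
\end{gather*}
Take determinants in the second line. As $\adj M=M^\top$ and $R,Q$ are diagonal,
\begin{align*}
(\det\Gamma)^2&=\det(RQ)+(\det M)^2+\tr(QMRM^\top)\\
&=P.
\end{align*}
Since $\det\Gamma>0$, we get $(\lambda_1\pm\lambda_2)^2=S\pm2\sqrt P$. This gives the value of $\tau$ and \eqref{eq:r}, which can also be written as
\begin{align}\label{eq:rtau}
r=\tau-\sqrt{\max(2S-\tau^2,0)}.
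\end{align}

\emph{Limits.}
At $\we=0$ we have $x=1$ and $\Gamma=\diag(g_+,g_-)=G$, which gives \eqref{eq:zero}. As $|\we|\to\infty$, Eq.~\eqref{eq:tilt} gives $x=O(|\we|^{-1})$, and $r=\tau$ as soon as $S\le0$. The functions $\tau$ and $d$ are smooth and even. Hence, up to errors $O(x^2)=O(\we^{-2})$, $r$ and $p_\infty$ equal
\begin{align*}
2g(0)=2\sqrt{\kappa^2+ac},\qquad
\frac{1}{2\sigma(0)}=\frac{\kappa+g(0)}{2c}.
\end{align*}
For $\kappa>0$, substituting $ac=\kappa^2q\nu(\nu+2)$ and $2c=\kappa(\nu+2)/\sqrt{\eta_{\rm th}}$ gives \eqref{eq:fast}. For $\kappa=0$, substitute $c=k_{\rm eff}/4$.
\hfill$\blacksquare$

\subsection{Monotonicity}\label{app:monotone}

For identical detectors $b=h=0$, so $\Sigma=\sigma(0)I$ and $\Gamma=g(0)I+\we J$, and both quantities are constant. Otherwise, use \eqref{eq:order} to label the detectors so that $k_1\ge k_2$ and $\eta_1\ge\eta_2$. Then $b>0$ and $h\ge0$.

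\emph{Rate.}
The function $g$ is the square root of a positive, nonconstant, concave polynomial, so it is strictly concave. Thus $\tau'(x)=g'(x)-g'(-x)<0$ for $x>0$. It follows that
\begin{align*}
2|\we|=\tau(x)\sqrt{x^{-2}-1}
\end{align*}
is strictly decreasing on $(0,1]$. As $|\we|$ grows, $x$ therefore falls, $\tau$ rises, and $S$ falls, all strictly. By \eqref{eq:rtau}, $r$ rises strictly.

\emph{Purity.}
If $\kappa=0$ and $\eta_1=\eta_2$, then $(a,b)=4\eta_1(c,h)$, and \eqref{eq:quad} gives $d\equiv1/(4\eta_1)$. Exclude this case. We must show that $d$ is strictly increasing on $[0,1]$.

First consider $x=0$. By \eqref{eq:quality}, $1/(2\sqrt{\eta_{\rm eff}})<\sigma_{\rm th}$, so at $\sigma=1/(2\sqrt{\eta_{\rm eff}})$ the left side of \eqref{eq:quad} is at most $c$. Hence $4\eta_{\rm eff}\,d(0)\ge1$, strictly if $\kappa>0$. Also, $\eta_1\ge\eta_{\rm eff}\ge\eta_2$ gives $b\ge4\eta_{\rm eff}h$, strictly if $\eta_1>\eta_2$. Together these yield
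\begin{align}\label{eq:start}
b\,d(0)>h.
\end{align}
Since $c\ge a\,d(0)$ by \eqref{eq:quad}, we also have $bc>ah$.

Now let $x>0$. Differentiating \eqref{eq:quad} gives $2g\sigma'=-(b\sigma^2+h)$. Thus $\sigma_->\sigma_+$ and
\begin{align}\label{eq:fractions}
\frac{2d'}{d}=\frac{b\sigma_-+h/\sigma_-}{g_-}-\frac{b\sigma_++h/\sigma_+}{g_+}.
\end{align}
The first fraction has the smaller denominator, because $g_+^2-g_-^2=2x(bc-ah)>0$. Its numerator exceeds that of the second by $(\sigma_--\sigma_+)(b-h/d)$. So $d'>0$ wherever $d>h/b$. By \eqref{eq:start}, $d$ starts above $h/b$. It cannot reach that level, since it would be increasing up to the first point where it did. Hence $d'>0$ on $(0,1]$.
\hfill$\blacksquare$

\subsection{Proposition~\ref{prop:global}}\label{app:global}

Identical detectors give equality, so take $b>0$ and $h\ge0$ as above. We look for a function of the state whose derivative does not contain the control, a classical device in singular optimal control~\cite{kelley}.

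With the traceless matrix $Z_t:=U_{\theta_t}ZU_{\theta_t}^\top$, Eq.~\eqref{eq:RDE} is
\begin{align*}
\dot\Sigma=\omega[\Sigma,J]-2\kappa\Sigma+cI-hZ_t-\Sigma(aI+bZ_t)\Sigma.
\end{align*}
Put $y:=\tr\Sigma_t$, $D:=\det\Sigma_t$, and $u:=\tr(Z_t\Sigma_t)$. From $\Sigma^2=y\Sigma-DI$ and $\dot D=\tr(\dot\Sigma\adj\Sigma)$ we obtain
\begin{align*}
\dot y&=2c-2\kappa y-a(y^2-2D)-byu,\\
\dot D&=(c-aD)y-4\kappa D-(bD-h)u.
\end{align*}
The terms in $u$ cancel in the derivative of $W:=(bD-h)/y$. After substituting $bD=Wy+h$, we find $\dot W=F(W,y)$, where
\begin{align*}
F(W,y):={}&bc-ah-2\kappa W-\frac{2a}{b}W^2\\
&-\frac{4\kappa h+2(c+ah/b)W}{y}.
\end{align*}
For $W>0$, $F$ is increasing in $y$.

The value of $W$ at a round covariance $zI$ is $\ell(z):=(bz^2-h)/(2z)$. On $z>0$ this function has positive derivative and takes every positive value. Whenever $W>0$, the inequality $y\ge2\sqrt D$ gives
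\begin{align}\label{eq:sandwich}
W\le\ell(\sqrt D)\le\ell(y/2).
\end{align}
Consequently, while $W>0$,
\begin{align}\label{eq:compare}
\dot W\ge F\big(W,2\ell^{-1}(W)\big),
\end{align}
and the right side is smooth in $W$.

The trajectory \eqref{eq:avg} corresponds to $Z_t=0$ and has $\bar W_t=\ell(\bar\sigma_t)$. By \eqref{eq:quality}, $a\sigma_{\rm th}^2+2\kappa\sigma_{\rm th}>c$, so $\bar\sigma_t$ starts and stays above its equilibrium $\sigma(0)$. Appendix~\ref{app:monotone} shows that $b\sigma(0)^2\ge h$, with equality in the exceptional case. Hence $\bar W_t>0$ for all $t$, and $\bar W_t$ satisfies \eqref{eq:compare} with equality.

Since $W_0=\bar W_0$, scalar comparison gives $W_t\ge\bar W_t$ for as long as $W_t>0$. As $\bar W_t$ is positive, $W_t$ never reaches zero, and the comparison holds for all $t$. By \eqref{eq:sandwich}, $\ell(\sqrt{D_t})\ge\ell(\bar\sigma_t)$, that is, $\sqrt{\det\Sigma_t}\ge\bar\sigma_t$.
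\hfill$\blacksquare$

\end{document}
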